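# Cover and Pack: A Short Convergence Proof for Iterated Pareto Referent Optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterated Pareto Referent Optimisation (IPRO), due to Röpke et al., approximates a Pareto front by querying an oracle at a changing set of lower bounds. Its main theorem asserts finite convergence for a positive tolerance and almost sure convergence for zero tolerance. We derive both kinds of convergence from three elementary lemmas of a few lines each. The printed statement is false when read literally, so we prove a corrected version and show by example that each correction is needed. The same lemmas give convergence on continuous fronts, which the original assumptions turn out to exclude.

**Keywords:** Reinforcement learning; Multi-objective; Pareto front

## 1 Introduction

When objectives conflict, a learning agent has to offer a set of trade-offs to its user. IPRO [9] builds such a set by repeatedly asking a single-objective solver for an optimal return above a given point, the referent. Its main guarantee, Theorem 4.2 of [9], has two parts. For tolerance $\tau>0$, the algorithm reaches a $\tau$-Pareto front in finitely many iterations. For $\tau=0$, it converges almost surely to the exact front.

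The proof in [9] studies a dominated set and an infeasible set, along with their interiors, boundaries and reachable boundaries. It derives an error bound, argues that the bound is monotone, and follows a tree of lower bounds. The zero-tolerance case is then deduced from the positive one.

**Contributions.** We replace this development with two observations.

- *Covering.* Shift a Pareto optimal vector down by $\tau$. The oracle cannot fail below the shifted point, so the algorithm keeps that point between its bounds until it finds something better.
- *Packing.* Each answer exceeds every earlier answer by $\tau$ in some coordinate, so no two answers share a cell of the $\tau$-grid.

The whole proof is in Appendices A.2 and A.3 and uses no outside result on multi-objective optimisation.

We do not prove the printed wording, because it has counterexamples (Section 6). Our statement differs from it in three ways.

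1. For $\tau>0$, the error is measured by how far the output falls short of a Pareto optimal vector. Measured by distance, it can be any multiple of $\tau$.
2. For two objectives, the printed algorithm then has error at most $\tau$. For more objectives, the nadir estimate needs a margin of $\tau$, and the printed stopping test gives the sharp bound $2\tau$. Halving the tolerance restores $\tau$.
3. For $\tau=0$, we take the selection assumption in the form in which the proof in [9] uses it.

For compact problems we also recover a guarantee in distance for the unmodified algorithm, and we prove convergence for a concrete zero-tolerance oracle (Section 5).

## 2 Related work

We know of no proof of this theorem other than the one in [9], but our ingredients have clear precedents. IPRO's update is the local-bound update of Przybylski et al. [8]. Klamroth et al. [4, Proposition 3.1] prove that it preserves the search region, and our Lemma A.1 is the easy part of that result. Their Algorithm 1 is essentially IPRO for finite fronts, and Legriel et al. [6] give a related oracle-based approximation scheme. Eichfelder and Hoff [2] survey these bound sets, and Warnow [10] relates the enclosures they form to the one-sided error used here.

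Grids and oracles with a gap go back to Papadimitriou and Yannakakis [7]. Counting grid cells along diagonals is familiar from the archives of Laumanns et al. [5]. For other algorithms, Eichfelder and Warnow [3] prove termination by a volume argument, and Ararat et al. [1] obtain convergence rates by packing. The finite-set argument in our zero-tolerance case is a shortened form of the one in [9]. What we add is that tracking one shifted point and counting cells suffice for IPRO, and that they give the correct constants.

## 3 Preliminaries

**Pareto dominance.** For vectors in $\mathbb R^d$, we write $x\le y$ or $x<y$ when the inequality holds in every coordinate. A scalar added to a vector is added to every coordinate. In a set $Y$, a vector $y$ is *Pareto optimal* if no other member is $\ge y$, and *weakly Pareto optimal* if no member is $>y$.

**Problem setup.** Let $Y\subset\mathbb R^d$ be the set of expected returns of a policy class, with Pareto front $\mathcal V^*\neq\emptyset$. As in [9], $Y$ lies in a box $[n,i]$. The nadir estimate $n$ satisfies $n<y$ for all $y\in\mathcal V^*$. The ideal $i$ is given by vectors $v^1,\dots,v^d\in Y$ with $v^j_j=i_j$. Nothing else about the decision process is used.

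**Approximation error.** For a finite nonempty $W\subseteq Y$, define

$$
\varepsilon^*(W)=\sup_{y\in\mathcal V^*}\min_{v\in W}\|y-v\|_\infty,
\qquad
e(W)=\sup_{y\in\mathcal V^*}\min_{v\in W}\max_j\,(y_j-v_j).
$$

The *distance* $\varepsilon^*$ is the error defined in [9]. The *shortfall* $e$ is the additive $\varepsilon$-indicator [11]. Thus $e(W)\le\tau$ means that each $y\in\mathcal V^*$ satisfies $y\le v+\tau$ for some $v\in W$. This is also how "within the tolerance" is used in the first supporting lemma of [9].

**Pareto oracles.** At a referent $l$, the *admissible answers* are

- for $\tau>0$, the Pareto optimal $v\ge l+\tau$;
- for $\tau=0$, the weakly Pareto optimal $v>l$.

The oracle returns an admissible answer if there is one and *fails* otherwise. These are Definitions 5.2 and 5.1 of [9], respectively.

## 4 Iterated Pareto referent optimisation

We recall the algorithm and state its guarantees. Complete proofs are in Appendix A.

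### 4.1 Algorithm overview

For a finite set $X$, the operation $\operatorname{update}(v,X)$ replaces each $x\in X$ satisfying $x<v$ by the $d$ vectors $(x_{-j},v_j)$, obtained by changing coordinate $j$ of $x$ to $v_j$. It then keeps only the minimal elements of the resulting set.

> **Algorithm 1 (IPRO), with tolerance $\tau\ge0$ and stopping threshold $\sigma\ge0$.**
>
> 1. Set $\mathcal V=\{v^1,\dots,v^d\}$, $\mathcal U=\{i\}$ and $\mathcal L=\{n\}$. For each $v\in\mathcal V$, set $\mathcal L\leftarrow\operatorname{update}(v,\mathcal L)$.
> 2. While $\mathcal L\ne\emptyset$ and $\varepsilon:=\max_{u\in\mathcal U}\min_{v\in\mathcal V}\|u-v\|_\infty>\sigma$, select $l\in\mathcal L$ and query the oracle at $l$.
>    - On an answer $v$: add $v$ to $\mathcal V$, and set $\mathcal L\leftarrow\operatorname{update}(v,\mathcal L)$ and $\mathcal U\leftarrow-\operatorname{update}(-v,-\mathcal U)$.
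>    - On failure: delete $l$ from $\mathcal L$, and set $\mathcal U\leftarrow-\operatorname{update}(-l,-\mathcal U)$.
> 3. Output $\mathcal V$.

The algorithm printed in [9] is the case $\sigma=\tau$. We have made explicit that it stops when there is nothing left to select. A subscript $t$ denotes the state after $t$ iterations, and the state stays fixed after halting.

### 4.2 Upper bounding the error

The computable quantity $\varepsilon_t$ controls the shortfall at all times.

**Theorem 4.1.** *For every $t$, $e(\mathcal V_t)\le\tau+\varepsilon_t$.*

### 4.3 Convergence to a Pareto front

**Theorem 4.2 (Main theorem).**

*(a) Let $\tau>0$. Under any selection rule, IPRO halts after finitely many iterations. For each $y\in\mathcal V^*$ with $y\ge n+\tau$, its output contains a vector $v$ with $y\le v+\tau+\sigma$.*

*(b) Let $\tau=\sigma=0$. If IPRO halts, its output contains $\mathcal V^*$. Under the oracle and selection assumptions of Appendix A.1, $\varepsilon^*(\mathcal V_t)\to0$ almost surely.*

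The condition $y\ge n+\tau$ holds on the whole front once the nadir estimate is lowered by $\tau$, which [9] permits. IPRO then returns a set with $e(\mathcal V)\le\tau$ if it is run with $\sigma=0$, or if it is run as printed with tolerance $\tau/2$.

*Proof sketch.* Packing bounds the number of answers, and each failure deletes a lower bound, so the run is finite when $\tau>0$. By covering, $y-\tau$ lies below an upper bound, and it lies above a lower bound until it is dominated. Either reason for halting therefore gives the estimate. For $\tau=0$, it suffices to find the points of countably many finite nets of the front. ∎

The same grid bounds the running time. For $\delta>0$, put

$$
k_j=\left\lceil\frac{i_j-n_j}{\delta}\right\rceil,\qquad
N(\delta)=\prod_{j=1}^d k_j-\prod_{j=1}^d(k_j-1).
$$

**Theorem 4.3.** *Let $\tau>0$ and $N=N(\tau)$. The oracle answers at most $N$ times. There are at most $N+(N+1)(N+d+1)^d$ iterations, which is polynomial in $1/\tau$ for fixed $d$.*

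With two objectives, the printed algorithm needs no adjustment.

**Proposition 4.4.** *If $d=2$ and $\tau>0$, the output satisfies $e(\mathcal V)\le\max(\tau,\sigma)$, with no margin on $n$.*

## 5 Pareto oracle

This section is not needed for the main theorem, and its proofs are in Appendix B. We assume here that $Y$ is compact, as it is for stochastic policies in a finite discounted decision process.

### 5.1 Approximate oracles

For small enough tolerances, the printed algorithm is accurate in distance too.

**Theorem 5.1.** *Let $Y$ be compact and fix $n$. For every $\eta>0$ there is a $\tau_0>0$ such that every run with $0<\tau=\sigma\le\tau_0$ halts with $\varepsilon^*(\mathcal V)\le\eta$.*

### 5.2 Weak oracles

The assumptions behind Theorem 4.2(b) force the front to be countable (Appendix A.1). They can be replaced by a concrete oracle and selection rule.

Fix weights $\lambda_j>0$. The *Chebyshev oracle* returns a maximiser of $\min_j\lambda_j(v_j-l_j)$ over $Y$ if the maximum is positive, and fails otherwise. This is the zero-tolerance oracle proposed in [9].

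For selection, fix a sequence $(z_t)$ that visits every nonempty open subset of $[n,i]$ infinitely often. Independent uniform samples do so almost surely. The *probing rule* selects a lower bound $l\le z_t$ if $\mathcal L_t$ contains one, and selects arbitrarily otherwise.

**Theorem 5.2.** *Let $Y$ be compact and $\tau=\sigma=0$. With the Chebyshev oracle and the probing rule, $\varepsilon^*(\mathcal V_t)\to0$.*

## 6 Examples

The following examples justify each departure from the statements in [9]. Each set $Y$ arises from deterministic policies in a one-step decision process with one action per vector.

**Distance cannot replace shortfall $(d=2)$.** Let $\tau=\sigma=2$, $M\ge3$ and
$$Y=\{(0,2),(M,1),(2M,0)\}.$$
The ideal $(2M,2)$ is at distance $2$ from the initial vector $(2M,0)$, so IPRO halts at once, with $\varepsilon^*=M$. This contradicts Theorems 4.1 and 4.2 of [9] as printed. Changing $n$ or $\sigma$ does not help. A referent admitting the answer $(M,1)$ would be $<(2M,0)$, which Lemma A.1(b) rules out.

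**The margin is needed $(d=3)$.** Let $\tau=2$, $n=(-1,-1,-1)$, $M>0$ and
$$Y=\{(2M,0,0),(0,2M,0),(0,0,2M),(0,M,M)\}.$$
No vector is $\ge n+\tau$, so every query fails. The output consists of the first three vectors and has shortfall $M$.

**The bound $2\tau$ is sharp $(d=3)$.** Let $\tau=\sigma=2$, $n=(-4,-4,-4)$, $0<a<2$ and
$$Y=\{(9,0,9),(9,9,0),(-2,9,9),(0,9,2),(a,8,8)\}.$$
Start from the first three vectors. Select $(-2,0,0)\in\mathcal L_0$ and receive $(0,9,2)$, which leaves $\mathcal U=\{(9,9,9)\}$. Select the new lower bound $(0,0,0)$, where the oracle fails. Now $\mathcal U=\{(0,9,9),(9,0,9),(9,9,0)\}$ and $\varepsilon=2$, so IPRO halts. The shortfall at $(a,8,8)$ is $a+2$, which approaches $2\tau$ as $a\to2$.

**Selecting below a worst upper bound is not enough $(d=3)$.** Let $\tau=\sigma=0$, $n=(-1,-1,-1)$ and
$$Y=\{(9,0,9),(9,9,0),(0,9,9),(5,5,5)\}\cup\{(x,5,1):0\le x\le1\}.$$
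The front consists of the first four vectors. Start from the first three, so that $(0,0,0)\in\mathcal L_0$. For $0\le x<1$, let the oracle answer $(x,0,0)$ with $(\frac{1+x}2,5,1)$, and always select the current lower bound of this form.

After one iteration, $\mathcal U$ stays equal to $\{(\frac12,9,9),(9,5,9),(9,9,1)\}$. Every referent lies strictly below $(9,5,9)$, the upper bound farthest from $\mathcal V$. The lower bound $(0,0,1)$ stays in $\mathcal L$ forever, and its only admissible answer is $(5,5,5)$. So the assumptions of [9] hold as worded, yet $\varepsilon^*(\mathcal V_t)\ge4$ for all $t$.

**Failures must be counted separately $(d=2)$.** Theorem 4.3 of [9] states $N(\tau)$ as a bound on all iterations. Let $\tau=\sigma=10$, $n=(0,0)$ and
$$Y=\{(1,40),(12,39),(23,38),(38,23),(39,12),(40,1)\},$$
so that $N(\tau)=7$. Let the referents $(1,1)$, $(12,1)$, $(23,1)$, $(23,12)$ receive the answers $(12,39)$, $(23,38)$, $(39,12)$, $(38,23)$, respectively. Then query $(1,39)$, $(12,38)$, $(39,1)$, $(38,12)$, all of which fail. Some upper bound remains $\ge(38,38)$, so $\varepsilon\ge15$ throughout and all eight iterations take place.

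## 7 Conclusion

IPRO's finite convergence follows from tracking one shifted point and counting grid cells. This argument also identifies the error that the algorithm controls and the sharp constant for its stopping test. With a Chebyshev oracle, it extends to all compact problems at zero tolerance. We leave open whether the hypervolume selection heuristic of [9] converges in that setting without probing.

## A Theoretical results for IPRO

### A.1 Assumptions

Only the last sentence of Theorem 4.2(b) needs further assumptions. We use two of the four in [9, Appendix A.2]. For each $y\in\mathcal V^*$, the following hold almost surely, unless the run halts or finds $y$ by other means.

- **Oracle.** Some lower bound at which the oracle answers $y$ enters $\mathcal L$.
- **Selection.** Such a lower bound is eventually selected.

In [9], the selection assumption is worded for lower bounds below a worst upper bound, but the proof applies it as stated here. The fourth example of Section 6 shows that the weaker wording is insufficient. We do not need the assumptions of [9] that the problem is non-degenerate and that the front is a finite union of paths.

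These two assumptions are strong. They make each $y\in\mathcal V^*$ an atom of one of the countably many random vectors added to $\mathcal V$, so $\mathcal V^*$ must be countable. This is the motivation for Theorem 5.2.

### A.2 Supporting lemmas

**Lemma A.1 (Update).** *Let $X'=\operatorname{update}(v,X)$.*

*(a) If $X$ has a member $\le z$ and $z\not<v$, then $X'$ has a member $\le z$.*

*(b) Each member of $X'$ is $\ge$ some member of $X$, and none is $<v$. Hence, once $\mathcal L$ has been updated with $v$, no lower bound is ever again $<v$.*

*Proof.* (a) Let $x\in X$ with $x\le z$. If $x$ is replaced, choose $j$ with $v_j\le z_j$, so that $(x_{-j},v_j)\le z$. In either case a vector $\le z$ is present before pruning, and pruning keeps a minimal vector below it.

(b) Each $x<v$ is replaced by vectors that are $\ge x$ and agree with $v$ in one coordinate. ∎

Fix a run. Call $z\in\mathbb R^d$ *safe* if $z<y$ for some $y\in Y$ and the run never fails at a referent $l\le z$. The key observation is that

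$$
y-\delta\ \text{ is safe whenever }\ y\in\mathcal V^*,\ \delta\ge\tau\ \text{ and }\ \delta>0. \tag{1}
$$

Indeed, $y$ is an admissible answer at every $l\le y-\delta$.

**Lemma A.2 (Covering).** *Let $z$ be safe. For every $t$:*

*(a) some $v\in\mathcal V_t$ satisfies $z\le v+\varepsilon_t$;*

*(b) if $z\ge n$, then $\mathcal V_t$ has a member $>z$ or $\mathcal L_t$ has a member $\le z$.*

*In particular, if $z\ge n$ and the run halts, then $z\le v+\sigma$ for some output vector $v$.*

*Proof.* (a) Initially $z\le i\in\mathcal U$. The set $\mathcal U$ is updated only with answers and failed referents. No answer is $<z$, because answers are weakly Pareto optimal and $z$ lies below a member of $Y$. No failed referent is $<z$, because $z$ is safe. Lemma A.1(a), applied to $-z$ and $-\mathcal U$, therefore keeps some $u\ge z$ in $\mathcal U_t$. By the definition of $\varepsilon_t$, we have $u\le v+\varepsilon_t$ for some $v\in\mathcal V_t$.

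(b) Initially $n\le z$. While $\mathcal V$ has no member $>z$, updates preserve a lower bound $\le z$ by Lemma A.1(a). Failures never delete such a bound, because $z$ is safe.

At halting, either $\varepsilon_t\le\sigma$ and we use (a), or $\mathcal L_t=\emptyset$ and we use (b). ∎

**Lemma A.3 (Packing).** *For $\delta>0$, at most $N(\delta)$ iterations have a referent $l$ and an answer $v$ with $v\ge l+\delta$.*

*Proof.* Assign to each such answer the cell $\big(\lceil(v_j-n_j)/\delta\rceil\big)_j\in\prod_j\{1,\dots,k_j\}$. Let $v'$ be an earlier such answer. By Lemma A.1(b), $l\not<v'$, so $v'_j\le l_j\le v_j-\delta$ for some $j$. The cells are therefore distinct, which already proves finiteness.

Moreover, two of these cells cannot differ by a nonzero multiple of $(1,\dots,1)$, since one answer would then be $>$ the other. So each diagonal of the grid holds at most one answer. Each diagonal has exactly one cell whose least coordinate is $1$, and there are $N(\delta)$ such cells. ∎

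### A.3 Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* For $\delta>\tau$, (1) and Lemma A.2(a) give $e(\mathcal V_t)\le\delta+\varepsilon_t$. Let $\delta\downarrow\tau$. ∎

*Proof of Theorem 4.2.* (a) Lemma A.3 with $\delta=\tau$ allows only finitely many answers. After the last one, each iteration deletes a member of the finite set $\mathcal L$, so the run halts. If $y\in\mathcal V^*$ and $y\ge n+\tau$, then $y-\tau$ is safe by (1) and is $\ge n$. Lemma A.2 gives $y-\tau\le v+\sigma$ for some output vector $v$.

(b) Suppose the run halts, and let $y\in\mathcal V^*$. For every small $\delta>0$, the point $y-\delta$ is safe and $\ge n$, so it is $\le$ some output vector. The output is finite, so one of its members is $\ge y$. That member equals $y$, by Pareto optimality.

Under the assumptions of Appendix A.1, each fixed $y\in\mathcal V^*$ thus almost surely enters $\mathcal V$, whether or not the run halts. Since $\mathcal V^*$ is bounded, for each integer $m\ge1$ there is a finite $F_m\subseteq\mathcal V^*$ with $\varepsilon^*(F_m)\le1/m$. Almost surely, every point of the countable set $\bigcup_mF_m$ enters $\mathcal V$. On this event, for every $m$, we have $\varepsilon^*(\mathcal V_t)\le1/m$ for all large $t$. ∎

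The proof of Theorem 5.4 in [9] guarantees only $v\ge l+\tau-\bar\tau$ on success, for an intrinsic tolerance $\bar\tau<\tau$. Part (a) covers such oracles too: use $\delta=\tau-\bar\tau$ in Lemma A.3.

### A.4 Proofs of Theorem 4.3 and Proposition 4.4

Both proofs use the fact that coordinate $j$ of any lower bound equals $n_j$ or $v_j$ for some $v\in\mathcal V$. This is immediate from the update.

*Proof of Theorem 4.3.* Lemma A.3 bounds the number of answers by $N$. Hence $|\mathcal V|\le N+d$ and $|\mathcal L|\le(N+d+1)^d$ at all times. The failures form at most $N+1$ consecutive blocks, and each failure shrinks $\mathcal L$. ∎

*Proof of Proposition 4.4.* Let $y\in\mathcal V^*$. If no failed referent is $<y$, then $y-\delta$ is safe for every $\delta>0$. Lemma A.2, with $\delta\downarrow0$, gives $y\le v+\sigma$ for some output vector $v$.

Otherwise the oracle failed at some $l<y$, so $y\not\ge l+\tau$. By symmetry, assume $y_1<l_1+\tau$. If $l_1=v_1$ for some $v\in\mathcal V$, then $y_1>v_1$, and the weak Pareto optimality of $v$ gives $y_2\le v_2$. If $l_1=n_1$, take $v=v^2$, which satisfies $v_1\ge l_1$ and $v_2\ge y_2$. In both cases $y\le v+\tau$. ∎

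## B Theoretical results for Pareto oracles

Compactness converts a small shortfall into a small distance.

**Lemma B.1.** *Let $Y$ be compact and $\eta>0$. There are a finite $F\subseteq\mathcal V^*$ and a $\delta>0$, with $y-\delta\ge n$ for all $y\in F$, such that the following holds. If a finite $W\subseteq Y$ has a member $\ge y-\delta$ for each $y\in F$, then $\varepsilon^*(W)\le\eta$.*

*Proof.* Choose $F$ with $\varepsilon^*(F)\le\eta/2$. For $y\in F$, the compact sets $\{v\in Y:v\ge y-\delta\}$ decrease to $\{y\}$ as $\delta\downarrow0$. For small $\delta$, each therefore lies within $\eta/2$ of its $y$, and also $y-\delta\ge n$. The triangle inequality gives the claim. ∎

*Proof of Theorem 5.1.* Take $F$ and $\delta$ from Lemma B.1, and set $\tau_0=\delta/2$. By Theorem 4.2(a), the output has a member $\ge y-2\tau\ge y-\delta$ for each $y\in F$. ∎

*Proof of Theorem 5.2.* If the run halts, Theorem 4.2(b) applies. Otherwise fix $\eta>0$, and take $F$ and $\delta$ from Lemma B.1. It suffices to show that, for each $y\in F$, some vector $>z:=y-\delta$ eventually enters $\mathcal V$.

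Suppose not. By (1) and Lemma A.2(b), every $\mathcal L_t$ has a member $\le z$. At each of the infinitely many times with $z<z_t<y-\delta/2$, the probing rule therefore selects some $l\le y-\delta/2$. The Chebyshev answer $v$ scores at least as well as $y$, so

$$
v\ \ge\ l+\frac{\delta}{2}\cdot\frac{\min_j\lambda_j}{\max_j\lambda_j}.
$$

Lemma A.3 allows only finitely many such iterations, a contradiction. ∎
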